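# How Much AUC Is Lost by Choosing the Best Diagnostic Test in Every Subgroup?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplest way to personalize a diagnostic test is to give each subgroup the modality with the larger area under the ROC curve (AUC) in that subgroup. This need not maximize the overall AUC, even when all distributions are known and all scores are calibrated. We determine exactly how much it can lose. For arbitrary covariates and calibrated scores, the largest loss is $1/(1+e^2)\approx0.119$. More precisely, we find all possible pairs of achieved and optimal AUCs. The sharp constant is $0.0836$ when cases and controls have the same covariate distribution, and $(5\sqrt5-11)/2\approx0.0902$ for two subgroups. The score-difference criterion of Liu, Wang, Huang and Zeng, applied on the risk scale, has sharp worst-case loss $0.0932$. In general it therefore protects the AUC better than comparing AUCs does. As a consequence of the main theorem, the largest failure of subgroup consistency of the Gini coefficient is $2/(1+e^2)$.

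**Keywords**

Personalized Screening; Covariate-Specific AUC; Simpson's Paradox; Gini Coefficient

## 1. Introduction

The relative accuracy of two diagnostic modalities often depends on the patient. Liu, Wang, Huang and Zeng [1] introduced personalized diagnostic rules, which select a modality from a patient's covariates, and evaluated them by the overall AUC of the selected scores. They set aside the obvious alternative, comparing AUCs subgroup by subgroup, because subgroups are hard to specify and multiple comparisons are costly. Both difficulties concern estimation. This leaves a more basic question: if every subgroup AUC were known, how good would the resulting rule be?

The overall AUC compares cases with controls from other subgroups, so it is not an average of subgroup AUCs. The distinction is well known [2, 3], and deciding whether an AUC comparison holds for every mixture of subgroups is coNP-hard [4]. With arbitrary ratings, incompatible scales can produce an almost complete reversal. Converting each rating into a disease risk removes this artifact and gives the optimal ROC curve [5]. We ask how large a reversal remains afterwards.

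The closest mathematical work concerns the Gini coefficient, which equals $2\,\mathrm{AUC}-1$ for a suitable calibrated score. Zagier [6] bounded the Gini coefficient of a population in terms of the sizes, means and Gini coefficients of its subgroups. Heikkuri and Schief [7] derived an axiomatic subgroup decomposition. Cowell [8] showed by example that subgroup and overall coefficients can move in opposite directions, and Komarova [9] mapped failures of decomposability in three-person populations. To our knowledge, the largest possible reversal has not been determined for either the AUC or the Gini coefficient.

This paper finds that reversal, together with the entire region of attainable AUCs. We also obtain sharp answers for matched populations, for two subgroups, and for the criterion proposed in [1].

## 2. Methods

### 2.1. Diagnostic rules and performance measure

Let $D\in\{0,1\}$ be disease status, $X$ a vector of covariates, and $Y_A,Y_B$ the scores from two modalities. A rule is a measurable map $\mathcal T$ from covariates to $\{A,B\}$, and its score is $Y_{\mathcal T}=Y_{\mathcal T(X)}$. Let $\mathrm{AUC}(\mathcal T)$ be the probability that this score is larger for a case than for an independent control, with ties counted as one half. Define

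$$\mathrm{AUC}^*=\sup_{\mathcal T}\mathrm{AUC}(\mathcal T).$$

The *regret* of $\mathcal T$ is $\mathrm{AUC}^*-\mathrm{AUC}(\mathcal T)$.

As in [1], the scores must share a scale. We assume throughout that this scale is calibrated.

**(C.1)** There is a strictly increasing function $g$ such that $\Pr(D=1\mid X,Y_m)=g(Y_m)$ for $m=A,B$.

Any two tests satisfy (C.1) once each result is replaced by the disease risk given that result and $X$. By the Neyman–Pearson lemma, the risk given some data has the largest AUC among all functions of those data [5]. Thus (C.1) restricts how results are reported and places no restriction on the tests.

AUCs are unaffected by prevalence and by a common increasing transformation of the scores. We therefore normalize so that

$$\Pr(D=1)=\tfrac12,\qquad Y_m=\Pr(D=1\mid X,Y_m).\tag{1}$$

### 2.2. Rules that choose within subgroups

A *subgroup-AUC rule* $\mathcal S$ selects, at each $x$, a modality with the larger AUC conditional on $X=x$. Either choice is allowed if there is a tie or if $X=x$ determines $D$.

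The second rule comes from criterion (2) of [1], called wSVM2 there. That criterion rewards a case by $Y_{\mathcal T}-\min(Y_A,Y_B)$ and a control by $\max(Y_A,Y_B)-Y_{\mathcal T}$. With equal class weights and the scale (1), it amounts to maximizing

$$d(\mathcal T)=E(Y_{\mathcal T}\mid D=1)-E(Y_{\mathcal T}\mid D=0)=4\operatorname{Var}(Y_{\mathcal T}).\tag{2}$$

We call any maximizer a *score-difference rule*. It selects a modality with the larger $\operatorname{Var}(Y_m\mid X=x)$.

More generally, a procedure is *local* if its choice at $x$ is a deterministic function of the conditional law of $(D,Y_A,Y_B)$ given $X=x$. Both rules above are local once a modality is fixed for breaking ties.

## 3. Theoretical Properties

For $t\ge1$, define

$$J(t)=4t^2\log t-2t^2+4t-1,\qquad H(t)=t^2-t+1+t\log t,$$

$$\varphi(t)=1-\frac{(1+2t\log t)^2}{2H(t)^2},\qquad \psi(t)=1-\frac{J(t)}{2H(t)^2}.\tag{3}$$

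The function $\varphi$ is continuous, equals $1/2$ at $t=1$, and tends to $1$. It therefore takes every value in $[1/2,1)$. Our first theorem is the main result.

**Theorem 1**

*(a) The regret of every subgroup-AUC rule is at most*

$$\frac1{1+e^2}=0.1192\ldots$$

*The bound is attained. It is also the supremum of $\mathrm{AUC}(B)-\mathrm{AUC}(A)$ over problems in which $A$ has strictly larger AUC than $B$ at every $x$.*

*(b) For each $t\ge1$, the values of $\mathrm{AUC}^*$ that are compatible with $\mathrm{AUC}(\mathcal S)=\varphi(t)$ form exactly the interval $[\varphi(t),\psi(t)]$.*

Part (b) also describes the relative loss for accurate tests. Write $\varepsilon=1-\mathrm{AUC}(\mathcal S)$. Letting $t\to\infty$ in (3) shows that the largest possible ratio $\varepsilon/(1-\mathrm{AUC}^*)$ is $(\frac12+o(1))\log(1/\varepsilon)$ as $\varepsilon\to0$. In particular, no constant-factor guarantee holds for the ranking error.

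The next theorem shows that most of the loss survives when the covariates carry no information about disease, and when there are only two subgroups.

**Theorem 2**

*(a) Among problems with $X$ independent of $D$, Theorem 1(b) holds with $H$ replaced in (3) by $H_0(t)=2t^2-2t+1$. The largest regret of a subgroup-AUC rule is*

$$\frac1{2H_0(t_0)}\approx0.0836,$$

*where $t_0\approx2.1555$ is the unique root in $(1,\infty)$ of $2t(1-\log t)=1$.*

*(b) Among problems in which $X$ takes two values, the largest regret of a subgroup-AUC rule is $(5\sqrt5-11)/2$.*

We turn next to the criterion of [1].

**Theorem 3**

*The largest regret of a score-difference rule is*

$$\max_{0\le s\le1}\Big\{\frac{s}{\sqrt3}-\frac{s^2}{1+s^2}\Big\}\approx0.0932.$$

*It is attained with $X$ constant.*

The score-difference rule thus has the better guarantee in general populations, while the subgroup-AUC rule has the better guarantee in matched ones. A third rule achieves the matched guarantee in all populations. Define $h^\circ$ on $[0,1]$ by $h^\circ(y)=h^\circ(1-y)$ and

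$$h^\circ(y)=\begin{cases}2t_0\sqrt{y(1-y)}-y,&\frac12\le y\le t_0^2/(1+t_0^2),\\ t_0^2(1-y),&t_0^2/(1+t_0^2)\le y\le1.\end{cases}$$

**Theorem 4**

*Selecting a modality that minimizes $E\{h^\circ(Y_m)\mid X=x\}$ gives regret at most $1/\{2H_0(t_0)\}\approx0.0836$ in every problem. Every local procedure has regret at least $1/16$ in some problem.*

Theorem 1 is proved in Appendix A, and Theorems 2–4 in Appendices B–D.

## 4. Numeric Studies

### 4.1. Two subgroups and two binary tests

Suppose a high-risk subgroup contains two thirds of the cases and one third of the controls, and a low-risk subgroup contains everyone else. In both subgroups, a rule-in test has sensitivity $1/2$ and specificity $1$, and a rule-out test has sensitivity $1$ and specificity $1/2$. All four subgroup AUCs equal $3/4$. Table 1 gives the overall AUCs of the calibrated scores.

**Table 1.** Exact AUCs of the four rules

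| High-risk subgroup | Low-risk subgroup | AUC |
|---|---|---|
| rule-in | rule-out | 28/36 |
| rule-in | rule-in | 30/36 |
| rule-out | rule-out | 30/36 |
| rule-out | rule-in | 31/36 |

An arbitrarily small improvement to the tests in the first row makes that row the unique subgroup-AUC rule. It then performs worse than both one-size-fits-all rules. The score-difference rule selects the last row.

### 4.2. The exact frontier

Table 2 evaluates the boundary in Theorem 1(b). The gap is largest at $t=e$.

**Table 2.** Largest optimal AUC for a given AUC of the subgroup rule

| $t$ | 2 | $e$ | 4 | 8 | 16 |
|---|---|---|---|---|---|
| $\mathrm{AUC}(\mathcal S)$ | 0.630 | 0.706 | 0.787 | 0.892 | 0.951 |
| Largest $\mathrm{AUC}^*$ | 0.738 | 0.825 | 0.896 | 0.960 | 0.985 |

## 5. Application: the Gini Coefficient

Consider a distribution of nonnegative incomes, divided into finitely many subgroups with finite positive means.

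**Corollary**

*Suppose incomes are redistributed within subgroups, preserving each subgroup's population share and mean, and no subgroup's Gini coefficient falls. Then the overall Gini coefficient falls by at most $2/(1+e^2)\approx0.238$. With two subgroups, it falls by at most $5\sqrt5-11\approx0.180$. Neither constant can be reduced.*

The proof is in Appendix E.

## 6. Discussion

Comparing subgroup AUCs has a cost that persists with unlimited data and perfect calibration. In the worst case, the subgroup rule gives a rule-in test to high-risk patients and a rule-out test to low-risk patients. Every inconclusive result then leads to the same risk, so these patients cannot be ranked. The opposite assignment has the same subgroup AUCs and spreads their risks apart.

The upper bounds hold for any finite number of modalities, since the proofs compare only two rules at a time. All results concern population rules and exclude estimation error. Theorem 4 places the best worst-case regret of a local procedure between $0.0625$ and $0.0836$. We have not determined its exact value.

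## Appendix A. Proof of Theorem 1

We first write $2(1-\mathrm{AUC})$ as a squared seminorm. Lemma 1 bounds each subgroup's contribution under $\mathcal S$. Lemma 2 converts this into a bound that is linear in the score distribution of a competing rule, so that it can be averaged over subgroups. Lemma 3 bounds that average by the competitor's seminorm.

### A.1. Notation

For finite nonnegative measures $\mu,\mu'$ on $[0,1]$, put

$$P(\mu)=\int y\,d\mu,\qquad Q(\mu)=\int(1-y)\,d\mu,$$

$$\langle\mu,\mu'\rangle=\iint\min\{y(1-y'),\,y'(1-y)\}\,\mu(dy)\,\mu'(dy'),\qquad \|\mu\|^2=\langle\mu,\mu\rangle.$$

Then

$$0\le\langle\mu,\mu'\rangle\le P(\mu)Q(\mu'),\tag{A.1}$$

with equality on the right if the support of $\mu$ lies weakly below that of $\mu'$.

For $0<y<1$, write $\rho=\sqrt{y(1-y)}$ and $\tau=\frac12\log\{y/(1-y)\}$. The kernel equals $\rho\rho'e^{-|\tau-\tau'|}$, and it vanishes if $y$ or $y'$ is $0$ or $1$. Consequently,

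$$\langle\mu,\mu'\rangle=2\int_{\mathbb R} k_\mu k_{\mu'},\qquad k_\mu(s)=\int_{(0,1)}\rho\, e^{\tau-s}I(\tau<s)\,\mu(dy).\tag{A.2}$$

In particular, the Cauchy–Schwarz and triangle inequalities hold.

Let $\mu_{\mathcal T}$ be twice the law of $Y_{\mathcal T}$. By (1), the case and control laws of the score are $y\,\mu_{\mathcal T}(dy)$ and $(1-y)\,\mu_{\mathcal T}(dy)$. Hence

$$P(\mu_{\mathcal T})=Q(\mu_{\mathcal T})=1,\qquad \mathrm{AUC}(\mathcal T)=1-\tfrac12\|\mu_{\mathcal T}\|^2.\tag{A.3}$$

Fix a subgroup-AUC rule $\mathcal S$ and any rule $\mathcal T$. Write $N=\|\mu_{\mathcal S}\|$ and $n=\|\mu_{\mathcal T}\|$. Let $u_x$ and $v_x$ be twice the conditional laws of $Y_{\mathcal S}$ and $Y_{\mathcal T}$ given $X=x$. They satisfy

$$P(u_x)=P(v_x)=p_x:=2\Pr(D=1\mid X=x),\qquad Q(u_x)=Q(v_x)=q_x:=2-p_x.$$

The conditional AUCs are $1-\|u_x\|^2/(2p_xq_x)$ and $1-\|v_x\|^2/(2p_xq_x)$. If $p_xq_x=0$, both seminorms vanish. In all cases,

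$$\|u_x\|\le\|v_x\|.\tag{A.4}$$

### A.2. Three lemmas

**Lemma 1.** *Suppose the measure $c$ has $P(c)=Q(c)=m$ and $\|c\|=r$, where $r^2>2m$. Then there are $\alpha,\beta\in[r-2,r]$ with $\alpha+\beta=2(r-1)$ such that, for every $\mu$,*

$$\langle c,\mu\rangle\le\min\{\alpha\|\mu\|+Q(\mu),\ \beta\|\mu\|+P(\mu)\}.$$

*Proof.* By (A.1), $m^2\ge r^2>2m$, so $m>2$. Let $c_1$ be a lowest portion of $c$ with $P(c_1)=1$, splitting an atom if necessary. Then

$$2m<r^2=\langle c_1,c\rangle+\langle c,c-c_1\rangle\le m+mQ(c-c_1).$$

Thus $Q(c-c_1)>1$. We may therefore write $c=c_1+c_2+c_3$, with supports in weakly increasing order and $Q(c_3)=1$. The equality case of (A.1) gives

$$\langle c_1,c_3\rangle=1,\qquad\langle c_1,c_2\rangle=Q(c_2),\qquad\langle c_2,c_3\rangle=P(c_2).$$

We have $\|c_1\|^2+\|c_3\|^2\ge2\langle c_1,c_3\rangle=2$. Also, (A.1) gives $P(c_2)+Q(c_2)\ge2\|c_2\|$. Expanding $\|c\|^2$ now yields

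$$r^2\ge\|c_2\|^2+4\|c_2\|+4,$$

so $\|c_2\|\le r-2$.

Put $a=\|c_2+c_3\|$ and $b=\|c_1+c_2\|$. Then

$$a^2+b^2=r^2+\|c_2\|^2-2\le2(r-1)^2,$$

and hence $a+b\le2(r-1)$. Since the kernel is nonnegative, $a,b\le r$. Choose $\alpha\in[a,r]$ and $\beta\in[b,r]$ with sum $2(r-1)$; both are then at least $r-2$.

Splitting off $c_1$ and applying Cauchy–Schwarz and (A.1) gives $\langle c,\mu\rangle\le a\|\mu\|+Q(\mu)$. Splitting off $c_3$ gives $\langle c,\mu\rangle\le b\|\mu\|+P(\mu)$. ∎

For $\alpha,\beta>0$, define

$$h_1(y)=\inf_{\lambda\ge0}\Big\{\lambda y+\frac{\alpha^2(1-y)}{4(1+\lambda)}\Big\},\qquad h_2(y)=\inf_{\lambda\ge0}\Big\{\lambda(1-y)+\frac{\beta^2y}{4(1+\lambda)}\Big\},$$

$$L_{\alpha,\beta}(\mu)=\int\min(h_1,h_2)\,d\mu.$$

Both functions vanish at $0$ and $1$. On $(0,1)$, minimizing over $\lambda$ gives $h_1=\rho F_\alpha(\tau)$ and $h_2=\rho F_\beta(-\tau)$, where

$$F_\alpha(\tau)=\begin{cases}\alpha-e^\tau,&e^\tau\le\alpha/2,\\ \alpha^2e^{-\tau}/4,&e^\tau\ge\alpha/2.\end{cases}$$

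The function $F_\alpha$ decreases strictly and continuously from $\alpha$ to $0$. Hence $h_1,h_2$ are continuous on $[0,1]$, and there is $y^*\in(0,1)$ such that their minimum is $h_2$ on $[0,y^*]$ and $h_1$ on $[y^*,1]$.

**Lemma 2.** *For every $\mu$,*

$$\min\{\alpha\|\mu\|-P(\mu),\ \beta\|\mu\|-Q(\mu)\}\le L_{\alpha,\beta}(\mu).$$

*Proof.* Write $L=L_{\alpha,\beta}$, $\ell_1=(L+P)/\alpha$ and $\ell_2=(L+Q)/\beta$. We must show that $\|\mu\|\le\max\{\ell_1(\mu),\ell_2(\mu)\}$. Both sides are weakly continuous, so we may assume that $\mu$ has finite support.

Suppose the linear functional $\ell_1-\ell_2$ is positive on one atom and negative on another. Remove portions of these two atoms on whose sum it vanishes, exhausting at least one of them. Repeat until no such pair remains. This writes $\mu$ as a sum of measures with at most two atoms each, such that $\ell_1-\ell_2$ is nonnegative on all of them or nonpositive on all of them. The maximum of $\ell_1$ and $\ell_2$ is additive over this decomposition. By the triangle inequality, it suffices to treat at most two atoms.

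The arithmetic–geometric mean inequality gives $h_1(y)+y\ge\alpha\sqrt{y(1-y)}=\alpha\|\delta_y\|$. So if all atoms lie in $[y^*,1]$, then $\|\mu\|\le\ell_1(\mu)$. Similarly, $\|\mu\|\le\ell_2(\mu)$ if all atoms lie in $[0,y^*]$.

It remains to consider atoms at $y_1>y^*>y_2$. Let $(p_i,q_i)$ be the values of $(P,Q)$ on atom $i$. Write $L,P,Q$ for the values on $\mu$, and put $w=\|\mu\|$. Then

$$w^2=Pq_1+Qp_2,\qquad \Delta:=p_1q_2-p_2q_1\ge0.$$

Since $y_1>0$ and $y_2<1$, the relevant infima are attained. For some $\lambda_1,\lambda_2\ge0$,

$$L=\lambda_1p_1+\frac{\alpha^2q_1}{4(1+\lambda_1)}+\lambda_2q_2+\frac{\beta^2p_2}{4(1+\lambda_2)}.$$

Suppose that $\alpha w>L+P$ and $\beta w>L+Q$. Then $w>0$, so $q_1+p_2>0$. The inequality $(a+b)^2\ge4ab$ gives

$$\alpha^2w^2>4(1+\lambda_1)P(L-\lambda_1P),\qquad \beta^2w^2>4(1+\lambda_2)Q(L-\lambda_2Q).$$

Substituting into the formula for $L$, we obtain

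$$L>\lambda_1p_1+\lambda_2q_2+\frac{Pq_1(L-\lambda_1P)+Qp_2(L-\lambda_2Q)}{w^2}=L+\frac{(\lambda_1p_2+\lambda_2q_1)\Delta}{w^2}\ge L.$$

This is a contradiction. ∎

**Lemma 3.** *If $\alpha,\beta>0$ and $\alpha+\beta=4t$ with $t\ge1$, then $L_{\alpha,\beta}(\mu)\le\sqrt{J(t)}\,\|\mu\|$ for every $\mu$.*

*Proof.* Let $U(\tau)=\min\{F_\alpha(\tau),F_\beta(-\tau)\}$. This function is Lipschitz and has exponential tails, so

$$U(\tau)=\int_\tau^\infty e^{\tau-s}\{U(s)-U'(s)\}\,ds,\qquad \int UU'=0.$$

By Fubini's theorem, (A.2) and Cauchy–Schwarz,

$$L_{\alpha,\beta}(\mu)=\int(U-U')k_\mu\le\Big\{\frac12\int(U^2+U'^2)\Big\}^{1/2}\|\mu\|.$$

We compare $U$ with $U_0(\tau)=F_{2t}(|\tau|)$. For $z>0$, the set $\{U>z\}$ has length $\{\Gamma_z(\alpha)+\Gamma_z(\beta)\}_+$, where

$$\Gamma_z(a)=\begin{cases}-\infty,&a\le z,\\ \log(a-z),&z<a\le2z,\\ \log\{a^2/(4z)\},&a\ge2z.\end{cases}$$

On $(z,\infty)$, the derivative of $\Gamma_z$ is continuous and decreasing, so $\Gamma_z$ is concave. The length is therefore at most $2\{\Gamma_z(2t)\}_+$, which is the length of $\{U_0>z\}$. It follows that

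$$\int U^2\le\int U_0^2,\qquad \max U\le\max U_0=2t-1.$$

Where $F_\alpha=z$, we have $|F_\alpha'|=\min(z,\alpha-z)$. Changing variables on the two monotone branches of $U$ gives

$$\int U'^2=\int_0^{\max U}\{\min(z,\alpha-z)+\min(z,\beta-z)\}\,dz\le\int_0^{2t-1}2\min(z,2t-z)\,dz=\int U_0'^2.$$

Finally,

$$\frac12\int(U_0^2+U_0'^2)=\int_1^t\{(2t-s)^2+s^2\}\frac{ds}{s}+t^2=J(t).\qquad∎$$

### A.3. The upper bounds

We claim that, for every $t\ge1$,

$$(2t+1)N\le2+\sqrt{J(t)}\,n.\tag{A.5}$$

Put $r=2t+1$. The claim is immediate if $rN\le2$. Otherwise, Lemma 1 applies to $c=(r/N)\mu_{\mathcal S}$ with $m=r/N$, and gives $\alpha,\beta\ge1$ with sum $4t$. By Lemma 1, (A.4), the identity $p_x+q_x=2$ and Lemma 2,

$$\begin{aligned}\langle c,u_x\rangle&\le\min\{\alpha\|v_x\|+q_x,\ \beta\|v_x\|+p_x\}\\&=2+\min\{\alpha\|v_x\|-p_x,\ \beta\|v_x\|-q_x\}\\&\le2+L_{\alpha,\beta}(v_x).\end{aligned}$$

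Averaging over $X$ gives $rN\le2+L_{\alpha,\beta}(\mu_{\mathcal T})$. Lemma 3 then proves (A.5).

For part (b), $\mathrm{AUC}(\mathcal S)=\varphi(t)$ means that $N=(1+2t\log t)/H(t)$. Since

$$(2t+1)(1+2t\log t)=2H(t)+J(t),$$

(A.5) gives $n\ge\sqrt{J(t)}/H(t)$. This says that $\mathrm{AUC}(\mathcal T)\le\psi(t)$.

For part (a), take $t=e$. Then $H=1+e^2$ and $(2e+1)^2=2H+J$. By (A.5) and Cauchy–Schwarz,

$$(2H+J)N^2\le(2+\sqrt J\,n)^2\le(2H+J)(2/H+n^2).$$

Hence $\mathrm{AUC}(\mathcal T)-\mathrm{AUC}(\mathcal S)=(N^2-n^2)/2\le1/(1+e^2)$.

### A.4. Attainment

Let $\nu$ be a finite measure on $\mathbb R$. Suppose $X$ has $\nu$-density $f_1(x)\ge\max(e^x,1)$ among cases and $f_0(x)\ge\max(e^{-x},1)$ among controls. Each modality either reveals $D$ or is inconclusive, independently given $(X,D)$. The probabilities of an inconclusive result, and the resulting risks, are as follows.

| Modality | Case | Control | Risk if inconclusive |
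|---|---|---|---|
| $A$ | $1/f_1(x)$ | $1/f_0(x)$ | $1/2$ |
| $B$ | $e^x/f_1(x)$ | $e^{-x}/f_0(x)$ | $e^x/(e^x+e^{-x})$ |

Both conditional AUCs equal $1-1/\{2f_0(x)f_1(x)\}$, so $\mathcal S\equiv A$ is a subgroup-AUC rule. Directly from the kernel,

$$\|\mu_A\|=\nu(\mathbb R),\qquad\|\mu_B\|^2=\iint e^{-|x-x'|}\,\nu(dx)\,\nu(dx').\tag{A.6}$$

Now let

$$\nu_t(dx)=\delta_0(dx)+t\,I(|x|\le\log t)\,dx.$$

Its mass is $1+2t\log t$, and $\int\max(e^{\pm x},1)\,d\nu_t=H(t)$. For $|x|\le\log t$,

$$\int e^{-|x-x'|}\,\nu_t(dx')=2t-e^{|x|}.$$

The integral of this function against $\nu_t$ is $J(t)$.

Take $\nu=\nu_t/H(t)$, $f_1=\max(e^x,1)$ and $f_0=\max(e^{-x},1)$. By (A.6), $\mathrm{AUC}(A)=\varphi(t)$ and $\mathrm{AUC}(B)=\psi(t)$. The upper bound then shows that $\mathrm{AUC}^*=\psi(t)$. At $t=e$, the difference is $1/(1+e^2)$.

Multiplying the inconclusive probabilities of $A$ by $1-\varepsilon$ makes $A$ strictly better at every $x$. Letting $\varepsilon\downarrow0$ completes part (a).

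For the intermediate values in part (b), let the result of $B$ be lost with probability $\theta$, independently of everything else. A lost result receives the score $\Pr(D=1\mid X)$. By the Neyman–Pearson lemma, the constant rule $A$ remains a subgroup-AUC rule, and it is optimal when $\theta=1$.

Each $\mu_{\mathcal T}$ is affine in $\theta$ and has seminorm at most one at both endpoints. Thus $\|\mu_{\mathcal T}\|$ is Lipschitz in $\theta$, uniformly in $\mathcal T$. It follows that $\mathrm{AUC}^*$ varies continuously from $\psi(t)$ to $\varphi(t)$, while $\mathrm{AUC}(\mathcal S)$ stays fixed. ∎

## Appendix B. Proof of Theorem 2

**(a)** Here $p_x=q_x=1$. The triangle inequality and (A.4) give $N\le E\|v_X\|$. Apply Lemma 2 to each $v_x$ with $\alpha=\beta=2t$, average, and use Lemma 3. This gives

$$2tN\le1+\sqrt{J(t)}\,n.\tag{B.1}$$

We have $2t(1+2t\log t)=H_0(t)+J(t)$. So if $N=(1+2t\log t)/H_0(t)$, then $n\ge\sqrt{J(t)}/H_0(t)$.

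For attainment, use Section A.4 with $f_0=f_1=e^{|x|}$ and $\nu=\nu_t/H_0(t)$. These are probability densities because $\int e^{|x|}d\nu_t=H_0(t)$. The intermediate values follow as before.

At $t=t_0$, we have $1+2t_0\log t_0=2t_0$, so $4t_0^2=H_0+J$. By (B.1) and Cauchy–Schwarz,

$$N^2\le\frac{(1+\sqrt J\,n)^2}{H_0+J}\le\frac1{H_0}+n^2.\tag{B.2}$$

The construction at $t_0$ has $N=2t_0/H_0$ and $n^2=J/H_0^2$, which gives equality.

**(b)** With two subgroups, it suffices to bound a single cross term, in the spirit of [6]. Absorb $\Pr(X=i)$ into $u_i$ and $v_i$, and let $P_i,Q_i$ be their common values of $P,Q$. Then $P_1+P_2=Q_1+Q_2=1$. By (A.3) and (A.4),

$$\mathrm{AUC}(\mathcal T)-\mathrm{AUC}(\mathcal S)\le\langle u_1,u_2\rangle-\langle v_1,v_2\rangle.$$

If some $P_i$ or $Q_i$ vanishes, both cross terms vanish. Otherwise, label the subgroups so that $\lambda:=P_1/Q_1\ge P_2/Q_2$, and put

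$$m_i=\int\min\{y,\lambda(1-y)\}\,v_i(dy).$$

Moving one integral inside the minimum gives

$$\|v_i\|^2\le\int\min\{yQ_i,(1-y)P_i\}\,v_i(dy)\le Q_im_i.$$

The kernel is at least $\lambda^{-1}\min\{y,\lambda(1-y)\}\min\{y',\lambda(1-y')\}$. Therefore

$$\langle v_1,v_2\rangle\ge\frac{m_1m_2}{\lambda}\ge\frac{\|v_1\|^2\|v_2\|^2}{P_1Q_2}.$$

Let $s=\langle u_1,u_2\rangle^{1/2}$. Then $s^2\le\|v_1\|\|v_2\|$ and $s^2\le P_2Q_1\le P_1Q_2$. Cauchy–Schwarz gives $\sqrt{P_1Q_2}+\sqrt{P_2Q_1}\le1$, so $s\le1/2$ and $P_1Q_2\le(1-s)^2$. The regret is thus at most the maximum over $[0,1/2]$ of

$$s^2-\frac{s^4}{(1-s)^2}.$$

The derivative has the sign of $1-3s+s^2$. The maximum occurs at $s=(3-\sqrt5)/2$ and equals $(5\sqrt5-11)/2$.

For this $s$, use Section A.4 with $\nu=s(\delta_a+\delta_{-a})$, where $e^a=(1-s)/s$, and with $f_1=\max(e^x,1)$ and $f_0=\max(e^{-x},1)$. By (A.6), the bound is attained. ∎

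## Appendix C. Proof of Theorem 3

Let $\xi_1,\xi_2,\xi_3$ be independent copies of $2Y_{\mathcal T}-1$. They lie in $[-1,1]$, with mean zero and variance $d=d(\mathcal T)$. By (A.3),

$$G:=2\,\mathrm{AUC}(\mathcal T)-1=E|\xi_1-\xi_2|.$$

We claim that

$$\frac{2d}{1+d}\le G\le2\sqrt{d/3}.\tag{C.2}$$

The upper bound is classical [10]. It follows by Cauchy–Schwarz from $G=2\int_0^1(2u-1)\zeta(u)\,du$, where $\zeta$ is the quantile function of $\xi_1$.

For the lower bound, integrating out $\xi_3$ verifies the identity

$$(1+d)G-2d=E\big[|\xi_1-\xi_2|\,(1-\xi_1\xi_2-|\xi_1-\xi_2|)\big]+E\big[|\xi_1-\xi_2|(\xi_1-\xi_3)(\xi_2-\xi_3)\big].$$

The first integrand is nonnegative, because $1-ab-(a-b)=(1-a)(1+b)\ge0$ for $-1\le b\le a\le1$. Averaging the second over permutations of the three variables gives

$$\tfrac13|\xi_1-\xi_2|\,|\xi_1-\xi_3|\,|\xi_2-\xi_3|\ge0.$$

This proves (C.2).

Suppose a score-difference rule has $d=s^2$. Its AUC is at least $\frac12+s^2/(1+s^2)$. Every competitor has $d\le s^2$, and hence AUC at most $\frac12+s/\sqrt3$. This proves the upper bound on regret.

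The function $s/\sqrt3-s^2/(1+s^2)$ is convex on $[1/\sqrt3,1]$ and is smaller at $1$ than at $1/\sqrt3$. Its maximum on $[0,1]$ is therefore attained at some $s\le1/\sqrt3$. For this $s$, take $X$ constant. Let $2Y_A-1$ have mean zero on $\{-1,s^2\}$, and let $2Y_B-1$ be uniform on $[-\sqrt3s,\sqrt3s]$.

Any law $F$ on $[0,1]$ with mean $1/2$ is the law of a score satisfying (1): give cases the law $2y\,dF$ and controls the law $2(1-y)\,dF$. Both modalities have $d=s^2$, so the constant rule $A$ is a score-difference rule. They attain the lower and upper bounds in (C.2), respectively. ∎

## Appendix D. Proof of Theorem 4

The function $h^\circ$ is the integrand of $L=L_{2t_0,2t_0}$. The stated rule $\mathcal T^\circ$ therefore minimizes $L(\mu_{\mathcal T})$. For any $\mathcal T$, Lemmas 2 and 3 give

$$2t_0\|\mu_{\mathcal T^\circ}\|-1\le L(\mu_{\mathcal T^\circ})\le L(\mu_{\mathcal T})\le\sqrt{J(t_0)}\,\|\mu_{\mathcal T}\|.$$

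This is (B.1) with $N=\|\mu_{\mathcal T^\circ}\|$, so (B.2) bounds the regret.

For the lower bound, use the two tests of Section 4.1, and let $X$ be a fair coin independent of disease status and both results. A local procedure makes the same choice for both values of $X$, and has AUC $3/4$.

Consider instead the rule that assigns one test to each value of $X$. Its two inconclusive outcomes have case and control masses $(1/4,1/2)$ and $(1/2,1/4)$. Its squared seminorm is $3/8$, so its AUC is $13/16$. The regret of the local procedure is at least $1/16$. ∎

## Appendix E. Proof of the Corollary

Let $X$ be the subgroup and $Z$ be income divided by the overall mean. Regard the population as the controls and the income-weighted population as the cases. The calibrated score is $Y=Z/(1+Z)$. With $Z'$ an independent copy of $Z$ under the population law, (A.3) gives

$$2\,\mathrm{AUC}-1=1-E\min(Z,Z')=\tfrac12E|Z-Z'|.$$

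This is the Gini coefficient, and the same identity holds within each subgroup after normalizing by its mean.

Redistribution leaves the law of $(X,D)$ unchanged. Let $B$ describe the incomes before redistribution and $A$ those after it. The constant rule $A$ is then a subgroup-AUC rule, so Theorems 1(a) and 2(b) give the bounds.

For sharpness, start from the extremal constructions. In the general case, approximate $\nu$ weakly by finitely supported symmetric measures, normalized so that $\int\max(e^x,1)\,d\nu=1$. Make all subgroup comparisons strict as in Section A.4.

Next, replace each conditional score law by that of $(1-\varepsilon)Y+\varepsilon\Pr(D=1\mid X)$. This preserves its mean, so it is again the conditional law of a calibrated score. The scores are now bounded away from $1$. Under the control law, $Z=Y/(1-Y)$ thus defines bounded incomes, with the same subgroup shares and means under $A$ and $B$.

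All seminorms are weakly continuous. For small enough perturbations, the strict subgroup comparisons persist and the fall in the Gini coefficient is arbitrarily close to the stated constant. ∎
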